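\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Span}{\operatorname{Span}}
\title{\textbf{The Minimax Rate of Modal Dimension Reduction:\\ An Elbow at Seven Indices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that the conditional mode of a response depends on $p$ predictors through $d$ linear combinations. With a twice differentiable link and a three times differentiable error density, the known bound for estimating their span, due to Li, Ding and Gao, is $n^{-1/(p+7)}$. We show that the minimax rate is $n^{-\min\{2/7,\,4/(d+7)\}}$, up to constants for $d\le6$ and up to logarithmic factors for $d\ge7$. The upper bound is attained by a multiscale pairwise modal gradient estimator. The lower bound holds even for a known uniform design, so no estimator keeps the rate of linear modal regression beyond seven indices. We also determine the minimax exponent for every link smoothness $s\ge2$ and every error smoothness between $2$ and $3$.

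\textbf{Keywords:} sufficient dimension reduction; mode regression; minimax rate; U-statistic; percolation.
\end{abstract}

\section{Introduction}
Let $X\in\R^p$ be a vector of predictors and $y$ a scalar response. Sufficient dimension reduction looks for a $p\times d$ matrix $B_0$ such that a chosen feature of the law of $y$ given $X$ is a function of $B_0^\top X$. Choosing the whole law leads to the central subspace \citep{Li91,Cook98}, and choosing the mean leads to the central mean subspace \citep{CookLi}. This paper concerns the mode:
\begin{equation}\label{model}
y=m(X)+\varepsilon,\qquad m(x)=\ell_0(B_0^\top x),\qquad \operatorname{Mode}(\varepsilon\mid X)=0 .
\end{equation}
The link $\ell_0$ is unknown. The error may be skewed, and its law may depend on all $p$ predictors. We call $\Span(B_0)$ the modal subspace.

Inverse methods, beginning with \citet{Li91}, work with $X$ given $y$ and restrict the design. Forward methods smooth $y$ against $X$. They include the outer product of gradients (OPG) and minimum average variance estimation \citep{Xia02}, with extensions to the central subspace by \citet{Xia07} and \citet{KongXia}. For the mean, root-$n$ rates are available for small $d$ \citep{Hristache,Dalalyan} and, when the design is known, for every $d$ \citep{Yuan}. None of these methods targets $B_0$ in \eqref{model}, where the mean and the quantiles need not have an index structure.

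Modes are harder to estimate. The optimal rate for the mode of a three times differentiable density is $n^{-2/7}$ \citep{Romano}. This is also the rate of linear modal regression \citep{Kemp,YaoLi}, while nonparametric modal regression is slower \citep{Chen}. \citet{Krief} and \citet{Ullah} recover the linear rate in partially linear modal models under their smoothness conditions. \citet{Liu} and \citet{Rek} use a modal criterion in index models as a robust loss.

The closest work is that of \citet{LDG}, who proposed a local modal OPG estimator for \eqref{model}. For bandwidths $h_1\asymp h_2$, their Theorem 2 states that
\[
h_1\|\hat B\hat B^\top-B_0B_0^\top\|_F=O_p\{(nh_1^ph_2^3)^{-1/2}+h_1^2+h_2^2\}.
\]
The best bandwidths give the rate $n^{-1/(p+7)}$. We know of no faster rate for \eqref{model}, and of no lower bound that accounts for the unknown link.

In this paper we find the optimal exponent. At the smoothness used by \citet{LDG}, the minimax rate is
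\[
n^{-2/7}\quad(d\le7),\qquad\qquad n^{-4/(d+7)}\quad(d>7),
\]
up to logarithmic factors when $d\ge7$. In their simulation setting, $p=10$ and $d=2$, this replaces $n^{-1/17}$ by $n^{-2/7}$. The second rate is the square of the accuracy with which we estimate the link. It has a cause specific to the mode. A fine ripple in the conditional density moves the mode left or right according to its phase, and the phase cannot be read while the link is uncertain by more than a wavelength.

Several ingredients come from earlier work. Our pilot maximizes the usual kernel modal criterion over a function class, as in \citet{Feng}. The correction step combines pairwise differencing \citep{Honore} with the hyperbolic truncation of U-statistics in \citet{Robins17}. The lower bound compares two mixtures, as in \citet{Lepski} and \citet{Robins09}. Our mixtures do not factor over cells, and we handle the dependence by an argument in the spirit of cluster expansions \citep{KP} and information percolation \citep{PW}.

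Section 2 constructs the estimator, Section 3 states the upper and lower bounds, and Section 4 lists what remains open. The Appendix contains the proofs.

\section{Pairwise modal gradient method}
\subsection{The model}
Fix $1\le d<p$, $s\ge2$, $\alpha\ge1$, a constant $\Lambda$, and nonempty bounded open sets $\Omega_0,\Omega\subset\R^p$ with $\overline\Omega_0\subset\Omega$. Only observations with $X\in\Omega$ are used. Let $f$ be the density of $X$ on $\Omega$, let $g(\cdot\mid x)$ be the conditional density of $\varepsilon$, and put $a(x)=-g''(0\mid x)$. The link will have smoothness $s$, and $g(\cdot\mid x)$ will have smoothness $\alpha+1$.

The norm $\|\cdot\|_{C^\beta}$ is the maximum of the sup norms of the continuous partial derivatives of order at most $\lfloor\beta\rfloor$ and, for noninteger $\beta$, the $(\beta-\lfloor\beta\rfloor)$-H\"older seminorms of the highest ones. For functions of $x$, $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. Let $\mathcal M$ be the set of pairs $(\ell,B)$ with
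\begin{equation}\label{M}
B^\top B=I_d,\qquad\|\ell\|_{C^s(\R^d)}\le\Lambda,\qquad\int_{\Omega_0}\nabla\ell(B^\top x)\nabla\ell(B^\top x)^\top dx\succeq\Lambda^{-1}I_d .
\end{equation}
The last requirement is the OPG rank condition. We observe $n$ independent copies of $(X,y)$ and write
\begin{gather*}
\bar\alpha=\min(\alpha,2),\qquad\nu=\frac3\alpha+\frac ds,\qquad h_*=n^{-1/(2\alpha+3)},\qquad\rho=n^{-1/(2+\nu)},\\
\delta=\max(h_*^\alpha,\rho^{\bar\alpha}),\qquad d_*=s\Big(2+\frac3\alpha\Big)(\bar\alpha-1).
\end{gather*}
Thus $\delta=h_*^\alpha$ exactly when $d\le d_*$. The \emph{critical case} is $\alpha\le2$ and $d=d_*$. Put $\bar\delta=\delta\log n$ in the critical case and $\bar\delta=\delta$ otherwise.

\subsection{Methodology}
Fix $\omega\in C_c^\infty(\Omega)$ with $0\le\omega\le1$ and $\omega=1$ near $\overline\Omega_0$. Fix a smooth even kernel $K$, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha+2s\rceil$. Put $K_h(t)=K(t/h)/h$, and $J_r(u)=\prod_{k=1}^dK_r(u_k)$ for $u\in\R^d$.

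We start with a pilot. Let $\mathcal N\subset\mathcal M$ be a smallest $\rho$-net for the sup distance on $\Omega$ between the functions $\ell(B^\top x)$. With $H=\rho^{1/\alpha}$, define
\begin{equation}\label{pilot}
(\tilde\ell,\tilde B)\in\mathop{\rm argmax}_{(\ell,B)\in\mathcal N}\ \sum_{i\le n/2}1\{X_i\in\Omega\}K_H\{y_i-\ell(B^\top X_i)\},\qquad\tilde m(x)=\tilde\ell(\tilde B^\top x).
\end{equation}
Complete $\tilde B$ to an orthogonal matrix $(\tilde B,\tilde B_\perp)$ and use the coordinates $u=\tilde B^\top x$, $v=\tilde B_\perp^\top x$. Subspaces near the pilot are written $\Span(\tilde B+\tilde B_\perp\Gamma)$ with $\Gamma\in\R^{(p-d)\times d}$.

To first order, an error in the link is a function of $u$ alone, whereas an error in the subspace is linear in $v$. Comparing two points with the same $u$ separates the two. For bounded functions $z,w$ on $\Omega$, let
\[
\mathcal B_0(z,w)=\iiint(\omega fz)(u,v)\,(\omega fw)(u,v')\,(v-v')\nabla\tilde\ell(u)^\top dv\,dv'\,du .
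\]
Put $F=\omega fa$ and
\begin{align*}
S(u)&=\tfrac12\iint F(u,v)F(u,v')(v-v')(v-v')^\top dv\,dv',\\
\mathcal A(\Gamma)&=\int S(u)\,\Gamma\,\nabla\tilde\ell(u)\nabla\tilde\ell(u)^\top du .
\end{align*}

\begin{lemma}\label{identity}
Assume (A1)--(A3) of Section 3. For all bounded $\eta:\R^d\to\R$ and $G:\R^d\to\R^{p-d}$,
\[
\mathcal B_0\big(a\{\eta(u)+v^\top G(u)\},\,a\big)=\int S(u)G(u)\nabla\tilde\ell(u)^\top du .
\]
The map $\mathcal A$ is self-adjoint for the Frobenius inner product. Its spectrum lies in a fixed interval $[c_1,C_1]\subset(0,\infty)$, whatever the value of the pilot.
\end{lemma}

We estimate the left side by pairing a kernel estimate of the slope of the residual density with a kernel estimate of its curvature. Three resolutions are involved, and we vary them together over several levels. Let $\alpha>1$ and $b_j=2^{-j}$, and let $L$ be the least nonnegative integer with $\rho b_L^{\alpha-1}\le\delta$. For $0\le j\le L$ put
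\[
\tau_j=\pi_j\,\delta\,b_j^{1-\alpha},\qquad h_j=\tau_j^{1/\alpha},\qquad r_j=\tau_j^{1/s},
\]
where $\pi_j=1$ in the critical case and $\pi_j=(j+1)^{-2}$ otherwise. Let $(U_i,V_i)$ be the coordinates of $X_i$. Given $\Gamma$, set
\[
R_i=y_i-\tilde\ell(U_i+\Gamma^\top V_i),\qquad Z_{ij}=-K'_{h_j}(R_i),\qquad W_{ij}=K''_{b_{j-1}}(R_i)-K''_{b_j}(R_i),
\]
with the first term of $W_{i0}$ omitted. On a block of $N$ observations define
\begin{equation}\label{T}
T(\Gamma)=\sum_{j=0}^L\frac1{N(N-1)}\sum_{i\ne k}\omega(X_i)\omega(X_k)J_{r_j}(U_i-U_k)Z_{ij}W_{kj}(V_i-V_k)\nabla\tilde\ell(U_k)^\top .
\end{equation}
Algorithm \ref{alg} uses $C_1$ from Lemma \ref{identity} and $C_0$ from Theorem \ref{thpilot}.

\begin{algorithm}[ht]
\caption{Pairwise modal gradient estimator}\label{alg}
\begin{algorithmic}[1]
\State Compute \eqref{pilot}. If $\alpha=1$, return $\hat B=\tilde B$.
\State Put $M=\lceil\log^2n\rceil$. From the second half of the sample take disjoint blocks of sizes $N_t=\lfloor n/\{4(M-t+1)^2\}\rfloor$, $t=1,\dots,M$. Set $\Gamma_0=0$.
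\For{$t=1$ to $M$}
\State Compute $T(\Gamma_{t-1})$ on block $t$.
\State Project $\Gamma_{t-1}+T(\Gamma_{t-1})/C_1$ onto $\{\Gamma:\|\Gamma\|_F\le C_0\rho\}$ to obtain $\Gamma_t$.
\EndFor
\State Return an orthonormal basis $\hat B$ of $\Span(\tilde B+\tilde B_\perp\Gamma_M)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}
Let $\mathcal P$ be the class of laws that follow \eqref{model} for $x\in\Omega$ and satisfy three conditions.

(A1) $(\ell_0,B_0)\in\mathcal M$.

(A2) For all $x\in\Omega$ and $t\in\R$,
\[
\|g(\cdot\mid x)\|_{C^{\alpha+1}(\R)}\le\Lambda,\qquad g(0\mid x)-g(t\mid x)\ge\Lambda^{-1}\min(t^2,1).
\]

(A3) $\Lambda^{-1}\le f\le\Lambda$ on $\Omega$, and $\|af\|_{C^{s/2}(\Omega)}\le\Lambda$.

Condition (A2) implies $g'(0\mid x)=0$ and $2/\Lambda\le a\le\Lambda$. No symmetry or moments are assumed.

The setting of \citet{LDG} is $s=\alpha=2$: they assume two derivatives of $m$, and their proof expands $g$ to third order. They also take $f$ and $g''(0\mid x)$ to be continuously differentiable in $x$, which gives the smoothness in (A3). Our conditions are uniform over $\Omega$, and (A2) separates the mode globally. We use this because our result concerns a specified estimator, whereas theirs concerns the existence of a local maximizer.

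Below, $c$ and $C$ are positive constants that depend only on $p,d,s,\alpha,\Lambda,\Omega_0,\Omega,\omega,K$. All statements are for $n$ larger than such a constant.

\begin{theorem}\label{thpilot}
Under (A1)--(A3), the following holds with probability at least $1-\exp(-\rho^{-d/s})$. We have $\|\tilde m-m\|_2\le C\rho$, and
\[
\Span(B_0)=\Span(\tilde B+\tilde B_\perp\Theta)\quad\text{for some $\Theta$ with }\|\Theta\|_F\le C_0\rho .
\]
\end{theorem}

\begin{theorem}\label{thupper}
The output of Algorithm \ref{alg} satisfies
\[
\sup_{P\in\mathcal P}E\|\hat B\hat B^\top-B_0B_0^\top\|_F\le C\bar\delta .
\]
\end{theorem}

\begin{theorem}\label{thlower}
Let $\Lambda\ge\Lambda_0(p,d,s,\alpha,\Omega_0,\Omega)$. Every estimator $\hat B$ satisfies
\[
\sup_{P\in\mathcal P}P\Big[\|\hat B\hat B^\top-B_0B_0^\top\|_F\ge c\max\Big\{h_*^\alpha,\Big(\frac{\rho}{\log^3n}\Big)^{\alpha}\Big\}\Big]\ge\frac13 .
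\]
This remains true when $X$ is known to be uniform on $\Omega$. For $s=\alpha=2$ one may further require that $g,g',g''$ have bounded continuous gradients in $x$.
\end{theorem}

Let $\mathcal R_n=\inf_{\hat B}\sup_{\mathcal P}E\|\hat B\hat B^\top-B_0B_0^\top\|_F$. Theorems \ref{thupper} and \ref{thlower} give the following at once.

\begin{corollary}
Let $\Lambda\ge\Lambda_0$. If $d<d_*$, then $\mathcal R_n\asymp n^{-\alpha/(2\alpha+3)}$. If $1\le\alpha\le2$, then for every $d$,
\[
\lim_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}=\min\Big\{\frac{\alpha}{2\alpha+3},\ \frac{\alpha}{2+3/\alpha+d/s}\Big\}.
\]
In particular, for $s=\alpha=2$,
\[
\begin{array}{rcll}
c\,n^{-2/7}\le&\mathcal R_n&\le C\,n^{-2/7}&(d\le6),\\[2pt]
c\,n^{-2/7}\le&\mathcal R_n&\le C\,n^{-2/7}\log n&(d=7),\\[2pt]
c\,n^{-4/(d+7)}(\log n)^{-6}\le&\mathcal R_n&\le C\,n^{-4/(d+7)}&(d\ge8).
\end{array}
\]
\end{corollary}

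If $s=2$ and $g$ has only two derivatives, so that $\alpha=1$, the rate is $n^{-2/(d+10)}$. This is still faster than $n^{-1/(p+7)}$.

\section{Conclusion}
The optimal exponent for the modal subspace does not involve $p$. It equals the exponent of linear modal regression up to an explicit index dimension, and for $\alpha\le2$ it decreases beyond that dimension, even when the design is known.

Some questions remain. We have not found the exact logarithmic factor for $d\ge d_*$. When both $\alpha>2$ and $d>d_*$, our upper and lower exponents differ. The lower bound uses errors whose law depends on $X$ outside the modal subspace, so it does not cover the smaller model in which $y$ is independent of $X$ given $B_0^\top X$. Finally, the estimator uses the constants of the class, and its pilot is an exhaustive search, so we offer no numerical study. The correction step can start from any pilot in $\mathcal M$ that is computed on the first half of the sample and has $L^2$ error at most $C\rho$.

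\appendix
\section{Proofs of main results}
\subsection*{Proof of Lemma \ref{identity}}
The weight $F(u,v)F(u,v')$ is symmetric in $(v,v')$. Hence it integrates $v-v'$ to zero and $(v-v')v^\top$ to $S(u)$. This proves the identity.

Self-adjointness and the upper bound on $\mathcal A$ are clear. If $u\in\tilde B^\top\Omega_0$, then $F(u,\cdot)\ge2\Lambda^{-2}$ on a ball of fixed radius, so $S(u)\succeq cI$. Since $(\tilde\ell,\tilde B)$ satisfies \eqref{M},
\[
\langle\Gamma,\mathcal A\Gamma\rangle\ge c\int_{\tilde B^\top\Omega_0}|\Gamma\nabla\tilde\ell(u)|^2du\ge c\int_{\Omega_0}|\Gamma\nabla\tilde\ell(\tilde B^\top x)|^2dx\ge c\|\Gamma\|_F^2 .\tag*{$\square$}
\]

\subsection*{Proof of Theorem \ref{thpilot}}
A $C^s$ ball on a cube in $\R^d$ has sup-norm entropy at most $C\rho^{-d/s}$ at scale $\rho$ \citep[Theorem 2.7.1]{VW}. Covering the matrices $B$ adds $C\log(1/\rho)$. Thus $\log|\mathcal N|\le C\rho^{-d/s}$. We identify an element of $\mathcal N$ with its function $\mu(x)=\ell(B^\top x)$, and choose $\mu_*\in\mathcal N$ with $\|\mu_*-m\|_\infty\le\rho$.

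Let $g_H=K_H*g(\cdot\mid x)$. Then $|g_H'-g'|\le CH^\alpha=C\rho$. By (A2), for $|t|\le2\Lambda$,
\[
ct^2-C\rho|t|\le g_H(0)-g_H(t)\le Ct^2+C\rho|t| .
\]
Also $E[K_H\{y-\mu(X)\}\mid X=x]=g_H\{\mu(x)-m(x)\}$. Take $\mu\in\mathcal N$ with $e=\|\mu-m\|_2\ge A\rho$, where $A$ is a large constant, and put
\[
\zeta=1\{X\in\Omega\}\big[K_H\{y-\mu(X)\}-K_H\{y-\mu_*(X)\}\big].
\]
Then $E\zeta\le-ce^2$ and $|\zeta|\le C/H$. Since $f$ and $g$ are bounded,
\[
E\zeta^2\le C\|\mu-\mu_*\|_2^2\int(K_H')^2\le CH^{-3}e^2 .
\]
Bernstein's inequality gives
\[
P\Big(\sum_{i\le n/2}\zeta_i\ge0\Big)\le\exp(-cnH^3e^2)\le\exp(-cA^2\rho^{-d/s}),
\]
because $nH^3\rho^2=\rho^{-d/s}$. A union bound over $\mathcal N$ proves the first claim.

Let $\mathbf e$ be a unit vector orthogonal to $\tilde B$, so that $\partial_{\mathbf e}\tilde m=0$. The derivatives $\partial_{\mathbf e}m$ and $\partial_{\mathbf e}^2m$ are bounded by $C|B_0^\top\mathbf e|$. By \eqref{M} and integration by parts,
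\[
\Lambda^{-1}|B_0^\top\mathbf e|^2\le\int\omega(\partial_{\mathbf e}m)^2=-\int(m-\tilde m)\,\partial_{\mathbf e}(\omega\,\partial_{\mathbf e}m)\le C\rho|B_0^\top\mathbf e| .
\]
Hence $\|B_0^\top\tilde B_\perp\|_F\le C\rho$. The matrix $G_0=B_0^\top\tilde B$ satisfies $G_0G_0^\top=I-B_0^\top\tilde B_\perp\tilde B_\perp^\top B_0$, so its inverse has norm at most $2$. With $\Theta^\top=G_0^{-1}B_0^\top\tilde B_\perp$ we obtain $B_0=(\tilde B+\tilde B_\perp\Theta)G_0^\top$ and $\|\Theta\|_F\le C_0\rho$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thupper}}
The loss is bounded, and the event of Theorem \ref{thpilot} fails with probability $o(\delta)$. We therefore condition on the first half of the sample and work on that event. The orthogonal projector onto $\Span(\tilde B+\tilde B_\perp\Gamma)$ is Lipschitz in $\Gamma$ on $\|\Gamma\|_F\le1$. This settles $\alpha=1$, where $\delta=\rho$.

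Let $\alpha>1$. Then $\delta/\rho$ is a negative power of $n$, and
\begin{equation}\label{scales}
L\asymp\log n,\qquad b_L^{\alpha-1}\asymp\delta/\rho,\qquad\rho^2\le\rho^{\bar\alpha}\le\delta\le C\tau_j\le C\rho .
\end{equation}
Steps 1--4 show that, for fixed $\|\Gamma\|_F\le C_0\rho$ and $2\le N\le n$,
\begin{equation}\label{key}
E\|T(\Gamma)-\mathcal A(\Theta-\Gamma)\|_F\le C(n/N)\bar\delta .
\end{equation}

\emph{Step 1: conditional means.} Put $\ell_*(u)=\ell_0(G_0u)$, so that $m(x)=\ell_*(u+\Theta^\top v)$. Put $\eta=\ell_*-\tilde\ell$ and $\Delta(x)=m(x)-\tilde\ell(u+\Gamma^\top v)$. Then $\|\Delta\|_{C^s(\R^p)}\le C$ and $\|\Delta\|_2\le C\rho$. Uniformly on $\Omega$,
\begin{equation}\label{taylor}
\Delta(x)=\eta(u)+v^\top\{(\Theta-\Gamma)\nabla\tilde\ell(u)+\Theta\nabla\eta(u)\}+O(\rho^2).
\end{equation}
In particular $\int_\Omega|\eta(u)|\,dx\le C\rho$.

Given $X_i=x\in\Omega$, the residual $R_i$ has density $g(\cdot-\Delta(x)\mid x)$. Integration by parts and (A2) give
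\begin{align*}
E\{-K_h'(R_i)\mid x\}&=g'(-\Delta\mid x)+O(h^\alpha)=a\Delta+O(h^\alpha+|\Delta|^{\bar\alpha}),\\
E\{-K_b''(R_i)\mid x\}&=-g''(-\Delta\mid x)+O(b^{\alpha-1})=a+O(b^{\alpha-1}+|\Delta|^{\bar\alpha-1}).
\end{align*}
Let $z_j(x)$ and $w_j(x)$ be the conditional means of $Z_{ij}$ and $W_{ij}$. By \eqref{scales} and Jensen's inequality,
\begin{equation}\label{means}
\begin{gathered}
\|z_j-a\Delta\|_1\le C\tau_j,\qquad\|z_j\|_2\le C\rho,\qquad\|w_j\|_\infty\le Cb_j^{\alpha-1},\\
\Big\|\sum_{j=0}^Lw_j-a\Big\|_2\le C(b_L^{\alpha-1}+\rho^{\bar\alpha-1})\le C\delta/\rho .
\end{gathered}
\end{equation}
The bound on $w_j$ holds because $g''(-\Delta\mid x)$ cancels when $j\ge1$.

\emph{Step 2: smoothing in $u$.} For $r>0$ let
\[
\mathcal B_r(z,w)=\iint(\omega fz)(x)(\omega fw)(x')J_r(u-u')(v-v')\nabla\tilde\ell(u')^\top dx\,dx' .
\]
Then $ET(\Gamma)=\sum_j\mathcal B_{r_j}(z_j,w_j)$. Since $\int|J_r|\le C$, we have $\|\mathcal B_r(z,w)\|_F\le C\|z\|_1\|w\|_\infty$.

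By (A3), $\|F\|_{C^{s/2}(\R^p)}\le C$. Fix $(u',v)$. Let $P_F$ and $P_\Delta$ be the Taylor polynomials at $u'$ of $F(\cdot,v)$ and $\Delta(\cdot,v)$, of degrees $\lfloor s/2\rfloor$ and $\lfloor s\rfloor$. The kernel $J_r$ reproduces $P_FP_\Delta$, and
\[
F\Delta-P_FP_\Delta=(F-P_F)\Delta+P_F(\Delta-P_\Delta).
\]
Therefore
\[
\Big|\int J_r(u-u')(F\Delta)(u,v)\,du-(F\Delta)(u',v)\Big|\le Cr^{s/2}\int|J_r(u-u')\Delta(u,v)|\,du+Cr^s .
\]
The left side vanishes unless $(u',v)$ is within $\sqrt d\,r$ of the support of $\omega$. In that case all points involved lie in $\Omega$, for small $r$. Integrating over $(u',v)$ gives
\[
\|\mathcal B_r(a\Delta,w)-\mathcal B_0(a\Delta,w)\|_F\le C\|w\|_\infty(r^{s/2}\rho+r^s).
\]
At $r=r_j$ the last bracket is at most $C\tau_j$, because $\rho^2\le C\tau_j$. Moreover $\sum_j\tau_jb_j^{\alpha-1}=\delta\sum_j\pi_j\le C\bar\delta$. Using \eqref{means} and the bound $\|\mathcal B_0(z,w)\|_F\le C\|z\|_2\|w\|_2$, we obtain
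\[
ET(\Gamma)=\mathcal B_0\Big(a\Delta,\sum_jw_j\Big)+O(\bar\delta)=\mathcal B_0(a\Delta,a)+O(\bar\delta).
\]

\emph{Step 3: the link cancels.} By \eqref{taylor} and Lemma \ref{identity},
\[
\mathcal B_0(a\Delta,a)=\mathcal A(\Theta-\Gamma)+\int S(u)\Theta\nabla\eta(u)\nabla\tilde\ell(u)^\top du+O(\rho^2).
\]
The function $S$ is $C^1$ with compact support. Its entries and their first derivatives are bounded by $C\int1_\Omega(u,v)\,dv$. We may therefore move the derivative off $\eta$, which bounds the integral by $C\|\Theta\|_F\int_\Omega|\eta(u)|\,dx\le C\rho^2$. Hence
\[
ET(\Gamma)=\mathcal A(\Theta-\Gamma)+O(\bar\delta).
\]

\emph{Step 4: variance.} Let $\Psi(O_i,O_k)$ be one entry of the level-$j$ summand in \eqref{T}, where $O_i=(X_i,y_i)$. On $\Omega$, the conditional second moments of $Z_{ij}$ and $W_{ij}$ are at most $Ch_j^{-3}$ and $Cb_j^{-5}$. From \eqref{means},
\begin{gather*}
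E\{E(\Psi\mid O_i)^2\}\le Ch_j^{-3}b_j^{2\alpha-2},\qquad E\{E(\Psi\mid O_k)^2\}\le Cb_j^{-5}\rho^2,\\
E\Psi^2\le Cr_j^{-d}h_j^{-3}b_j^{-5}=C\tau_j^{-\nu}b_j^{-5}.
\end{gather*}
The second bound uses Young's inequality for the convolution of $|J_{r_j}|$ with $\int\omega|z_j|\,dv$. By Hoeffding's variance formula and Minkowski's inequality, each entry of $T(\Gamma)$ has standard deviation at most $C(n/N)(\Sigma_1+\Sigma_2+\Sigma_3)$, where
\[
\Sigma_1=\sum_j\frac{b_j^{\alpha-1}}{\sqrt{nh_j^3}},\qquad\Sigma_2=\sum_j\frac{\rho}{\sqrt{nb_j^5}},\qquad\Sigma_3=\sum_j\frac1{n\sqrt{\tau_j^\nu b_j^5}} .
\]
Since $h_j\ge ch_*$ and $n^{-1/2}=h_*^{\alpha+3/2}$, we have $\Sigma_1\le Ch_*^\alpha\le C\delta$.

Put $\vartheta=(h_*/b_L)^{\alpha+3/2}$. By \eqref{scales},
\[
(h_*/b_L)^{\alpha-1}\asymp(\rho^\alpha/\delta)^{1/\alpha}(h_*^\alpha/\delta)^{1-1/\alpha}.
\]
Both ratios on the right are nonpositive powers of $n$, and both equal one only in the critical case. So $\vartheta\le C$ always, and $\vartheta\le Cn^{-c}$ outside the critical case. Now
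\[
\Sigma_2\asymp n^{-1/2}\rho b_L^{-5/2}\asymp\delta\vartheta\le C\delta .
\]

Finally, $\Sigma_3=\delta\sum_j\pi_j^{-\nu/2}e_j$, where
\[
e_j=n^{-1}\delta^{-1}(\delta b_j^{1-\alpha})^{-\nu/2}b_j^{-5/2}
\]
is geometric in $j$. Using $n^{-1}=\rho^{2+\nu}$, its endpoints satisfy
\[
e_0=(\rho^2/\delta)^{1+\nu/2}\le1,\qquad e_L\asymp n^{-1/2}\rho b_L^{-5/2}/\delta\asymp\vartheta .
\]
In the critical case $e_j\le C$, so $\Sigma_3\le C\delta\log n$. Otherwise $e_j\le Cn^{-cj/L}\le C\exp(-c'j)$ for some $c'>0$, and $\Sigma_3\le C\delta\sum_j(j+1)^\nu\exp(-c'j)\le C\delta$. This proves \eqref{key}.

\emph{Step 5: iteration.} The blocks fit in the second half of the sample because $\sum_{k\ge1}(4k^2)^{-1}<1/2$. Block $t$ is independent of $\Gamma_{t-1}$. The projection is nonexpansive and fixes $\Theta$. By Lemma \ref{identity}, $I-\mathcal A/C_1$ has norm at most $\kappa=1-c_1/C_1<1$. Hence \eqref{key} yields
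\[
E\|\Gamma_t-\Theta\|_F\le\kappa E\|\Gamma_{t-1}-\Theta\|_F+C(M-t+1)^2\bar\delta .
\]
It follows that
\[
E\|\Gamma_M-\Theta\|_F\le C_0\kappa^M\rho+C\bar\delta\sum_{k\ge0}(k+1)^2\kappa^k\le C\bar\delta .\tag*{$\square$}
\]

\subsection*{Proof of Theorem \ref{thlower}}
In this proof $X$ is uniform on $\Omega$, $u=(x_1,\dots,x_d)^\top$ and $v=x_{d+1}$. The symbols $H,h,r,\eta,\mu,\zeta,z,w$ are defined afresh, and the constants do not depend on $\Lambda$.

\emph{Step 1: a family of laws.} Fix the following smooth, compactly supported functions.
\begin{itemize}
\item An even density $\varphi$, nonincreasing on $[0,\infty)$, with $\varphi(z)=1-z^2/2$ for $|z|\le1/4$.
\item An even function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.
\item A link $\ell^\circ$, equal to $u_1+\frac12\sum_{k\ge2}u_k^2$ on a ball of radius $1+\sup_\Omega|x|$ about the origin.
\item A function $\psi\ge0$, supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\psi(u-k)=1$.
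\end{itemize}
Put $r=\rho^{1/s}$, $\gamma=\rho/\log n$, $k_n=\lceil\log n\rceil$ and $l_n=5k_n$. For $\|\xi\|_\infty\le2\gamma$ let
\[
\eta(u)=\sum_k\xi_k\psi(u/r-k),\qquad\text{so that}\quad\|\eta\|_{C^s}\le C/\log n .
\]
We use two sets of parameters:
\begin{align*}
&\text{Case I:}&&\xi=0,\qquad H=h=h_*;\\
&\text{Case II:}&&H=\rho^{1/\alpha},\qquad h=\frac{\gamma}{\pi\{2l_n+5^dk_n(l_n+2)\}}\asymp\frac\rho{\log^3n}.
\end{align*}
In both cases $h\le H$, and we set $\theta=c_0h^\alpha$ for a small constant $c_0$.

For $\sigma=\pm1$ the mode function will be
\[
m_\sigma(x)=(\ell^\circ+\eta)(u+\sigma\theta v\mathbf e_1)=\ell^\circ(u)+\mu(x)+\sigma D(x),\qquad x\in\Omega,
\]
where $\mathbf e_k$ is the $k$th coordinate vector and
\begin{align*}
\mu(x)&=\tfrac12\{\eta(u+\theta v\mathbf e_1)+\eta(u-\theta v\mathbf e_1)\},\\
D(x)&=\theta v+\tfrac12\{\eta(u+\theta v\mathbf e_1)-\eta(u-\theta v\mathbf e_1)\}.
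\end{align*}
We have $|\mu|\le\|\xi\|_\infty$. Since $D=\theta v\{1+\frac12\int_{-1}^1\partial_1\eta(u+t\theta v\mathbf e_1)\,dt\}$, we also have $\|D\|_{C^{s-1}(\Omega)}\le C\theta$. For small $c_0$ and large $n$ it follows that $|D|\le h$ and $|\mu|+|D|<H$.

Let $P_{\xi,\sigma}$ be the law under which $z=y-\ell^\circ(u)$ has conditional density
\begin{equation}\label{dens}
p_{\xi,\sigma}(z\mid x)=\varphi(z)+\mu z\chi(z/H)-\frac{\sigma h^2D}{\cos(D/h)}\,\frac{\partial}{\partial z}\Big\{\chi(z/H)\cos\frac{z-\mu}h\Big\}.
\end{equation}

We check that $P_{\xi,\sigma}\in\mathcal P$. Both perturbations in \eqref{dens} integrate to zero and vanish for $|z|\ge2H$. Their $k$th derivatives in $z$ are $O(\|\xi\|_\infty H^{1-k})$ and $O(\theta h^{1-k})$. Their $C^{\alpha+1}$ norms are therefore at most $C/\log n$ and $Cc_0$. So \eqref{dens} is a density. On $[-1/4,1/4]$ it is at least $1/2$ and has second derivative at most $-1/2$, and outside that interval it equals $\varphi$. For $|z|<H$,
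\[
p_{\xi,\sigma}'(z\mid x)=\mu-z+\sigma D\,\frac{\cos\{(z-\mu)/h\}}{\cos(D/h)},
\]
which vanishes at $z=\mu+\sigma D$. Hence the mode of $y$ is exactly $m_\sigma(x)$, and $g(0\mid x)-g(t\mid x)\ge\min(t^2,1)/256$. This gives (A2).

The curvature at the mode is $a=1+(D/h)\tan(D/h)$. It is bounded in $C^{s-1}$, and $s-1\ge s/2$, which gives (A3).

The matrix $B_0$ has columns $(\mathbf e_1+\sigma\theta\mathbf e_{d+1})/\sqrt{1+\theta^2},\mathbf e_2,\dots,\mathbf e_d$. The link is $\ell^\circ+\eta$ with its first argument multiplied by $\sqrt{1+\theta^2}$. Its gradient at $B_0^\top x$ tends uniformly to $(1,u_2,\dots,u_d)^\top$, whose entries are linearly independent on $\Omega_0$. This gives (A1) for large $\Lambda_0$.

For the last assertion of the theorem, let $s=\alpha=2$ and regard \eqref{dens} as a function $\mathsf p(z,\mu,D)$. For $k\le2$,
\[
|\partial_z^{k+1}\mathsf p|\le C,\qquad|\partial_\mu\partial_z^k\mathsf p|\le C/H,\qquad|\partial_D\partial_z^k\mathsf p|\le C/h .
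\]
Also $|\nabla D|\le Ch^2$ and $|\nabla\mu|\le CH$, since $r=H=\sqrt\rho$ in Case II and $\mu=0$ in Case I. The chain rule applied to $g(t\mid x)=\mathsf p(\mu+\sigma D+t,\mu,D)$ gives the required gradient bounds.

The projectors $B_0B_0^\top$ for $\sigma=\pm1$ do not depend on $\xi$, and they are at Frobenius distance $2\sqrt2\,\theta/(1+\theta^2)\ge2\theta$. By Le Cam's lemma, it suffices in each case to find a prior on $\xi$ for which the mixtures
\[
\bar P_\sigma=E_\xi P_{\xi,\sigma}^{\otimes n},\qquad\sigma=\pm1,
\]
are within $1/3$ in total variation. Some law in the family then has loss at least $\theta$ with probability at least $1/3$.

In Case I, the two densities differ by at most $C\theta h$ on an interval of length $4h$. Their chi-square divergence is at most $C\theta^2h^3=Cc_0^2/n$, which suffices for small $c_0$. The remaining steps treat Case II.

\emph{Step 2: the prior and a symmetry.} Partition $\Omega$ into the nonempty cells
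\[
Q=\{x\in\Omega:u/r\in k_Q+[0,1)^d\},\qquad k_Q\in\mathbb Z^d .
\]
Their set $\mathcal Q$ has at most $Cr^{-d}\le n$ elements. Since $\theta=o(r)$, the restrictions of $\mu$ and $D$ to $Q$ involve only the $\xi_k$ with $k\in\mathcal V(Q)=\{k:|k-k_Q|_\infty\le2\}$. Call two cells adjacent if these sets meet. Each cell has at most $9^d$ neighbours.

Let the $\xi_k$, $k\in\bigcup_Q\mathcal V(Q)$, be independent, and set the others to zero. Their common density $\varpi$ is the $(l_n+2)$-fold convolution of the uniform density on $[-\gamma/(l_n+2),\gamma/(l_n+2)]$. It is $C^{l_n}$ and supported in $[-\gamma,\gamma]$. Differentiating one factor at a time shows that
\begin{equation}\label{prior}
\int|\varpi^{(k)}|\le\{(l_n+2)/\gamma\}^k,\qquad0\le k\le l_n .
\end{equation}

Let $P^\circ$ be the law under which $z$ has density $\varphi$ and is independent of $X$. For $t\in\mathbb C$ define
\[
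\zeta(x,z;\xi,\sigma,t)=\frac{p_{\xi,\sigma}(z\mid x)-\varphi(z)+tz\chi(z/H)}{\varphi(z)}\quad(|z|\le2H),
\]
and set $\zeta=0$ for $|z|>2H$. Write $\zeta_i$ for its value at observation $i$, and put
\[
\mathcal L_Q(\xi,\sigma,t)=\prod_{i:X_i\in Q}(1+\zeta_i).
\]
The density of $\bar P_\sigma$ with respect to $(P^\circ)^{\otimes n}$ is $\mathcal Z_\sigma=E_\xi\prod_Q\mathcal L_Q(\xi,\sigma,0)$.

Adding $\pi hj$, with $j\in\mathbb Z$, to every $\xi_k$ with $k\in\mathcal V(Q)$ adds $\pi hj$ to $\mu$ on $Q$ and leaves $D$ unchanged there. It therefore multiplies the last term of \eqref{dens} by $(-1)^j$. Writing $\mathbf 1$ for the vector of ones,
\begin{equation}\label{sym}
\mathcal L_Q(\xi+\pi hj\mathbf 1,\sigma,0)=\mathcal L_Q(\xi,(-1)^j\sigma,\pi hj).
\end{equation}

\emph{Step 3: each cell carries little information.} Put $q=81^{-d}\exp(-2)/2$. Let $\mathcal G$ be the event that
\[
|\mathcal L_Q(\xi,\sigma,t)-1|\le q/2\quad\text{for all }Q\in\mathcal Q,\ \|\xi\|_\infty\le2\gamma,\ \sigma=\pm1,\ |t|\le\gamma .
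\]
We claim that $P_{\xi',\sigma'}^{\otimes n}(\mathcal G)\to1$ uniformly in $(\xi',\sigma')$.

Since $\theta h\le\gamma H$, we have $|\zeta|\le C\gamma H\,1\{|z|\le2H\}$. The number of observations with $X_i\in Q$ and $|z_i|\le2H$ is binomial, with mean at most $Cnr^dH=C(\rho H)^{-2}$. By Chernoff's bound, all these counts are at most $C(\rho H)^{-2}$ with probability $1-o(1)$. On that event,
\[
\sum_{i:X_i\in Q}|\zeta_i|^2\le C/\log^2n
\]
for all cells and all parameter values.

Next fix $(Q,\xi,\sigma,t)$ and consider $\sum_{i:X_i\in Q}\zeta_i$. Under $P^\circ$, $\zeta$ has conditional mean zero given $X$. Under $P_{\xi',\sigma'}$ the sum therefore has mean $nE^\circ(1_Q\zeta\zeta')$, where $\zeta'=\zeta(\cdot\,;\xi',\sigma',0)$. The absolute value of this mean and the variance are both at most
\[
Cnr^dH(\gamma H)^2=C/\log^2n .
\]
The summands are bounded by $C\gamma H\le\log^{-2}n$. Bernstein's inequality, applied to the real and imaginary parts, shows that the sum exceeds $q/20$ in modulus with probability at most $4\exp(-c\log^2n)$.

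For fixed $Q$ and $\sigma$, the sum is $Cn$-Lipschitz in $5^d+2$ real parameters. Take a union bound over $Q$, $\sigma$ and a grid of mesh $n^{-2}$. With probability $1-o(1)$, the sum is at most $q/10$ in modulus for all parameter values. The claim follows from $|\log\mathcal L_Q|\le|\sum\zeta_i|+\sum|\zeta_i|^2$.

\emph{Step 4: a percolation expansion.} Fix a sample in $\mathcal G$. Write $\mathcal L_Q=1-q+qG_Q$, so that $|G_Q-1|\le1/2$. At $t=0$ the $G_Q$ are real and positive. Expanding the product over cells gives a sum of positive terms:
\begin{equation}\label{expand}
\mathcal Z_\sigma=\sum_{A\subset\mathcal Q}q^{|A|}(1-q)^{|\mathcal Q|-|A|}w_\sigma(A),\qquad w_\sigma(A)=E_\xi\prod_{Q\in A}G_Q(\xi,\sigma,0).
\end{equation}
By independence of the $\xi_k$, the weight $w_\sigma(A)$ is the product of the weights of the connected components of $A$.

Since $qG_Q\le3q/2\le2q\mathcal L_Q$, the terms of \eqref{expand} with $A\supset A_0$ add up to
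\[
E_\xi\prod_{Q\in A_0}qG_Q\prod_{Q\notin A_0}\mathcal L_Q\le(2q)^{|A_0|}\mathcal Z_\sigma .
\]
A connected set of $k_n$ cells is traced by a walk of fewer than $2k_n$ steps, so there are at most $n\,81^{dk_n}$ such sets. Hence the sets $A$ having a component of at least $k_n$ cells contribute at most
\begin{equation}\label{large}
n\,(2q\cdot81^d)^{k_n}\mathcal Z_\sigma=n\exp(-2k_n)\mathcal Z_\sigma\le\mathcal Z_\sigma/n .
\end{equation}

\emph{Step 5: small components do not detect $\sigma$.} Let $A$ be connected with $|A|<k_n$. From now on $\xi$ denotes the at most $5^dk_n$ coordinates indexed by $\bigcup_{Q\in A}\mathcal V(Q)$, and $\Pi$ is their joint prior density. For $\|\xi\|_\infty\le2\gamma$ put
\[
\Phi(\xi,t)=\prod_{Q\in A}G_Q(\xi,1,t)-\prod_{Q\in A}G_Q(\xi,-1,t).
\]
For real $t\in[0,\gamma/2]$ put
\[
I(t)=\int\Phi(\xi,t)\,\Pi(\xi+t\mathbf 1)\,d\xi .
\]
Only $\|\xi\|_\infty\le3\gamma/2$ contributes to this integral, and $I(0)=w_1(A)-w_{-1}(A)$. The choice of $h$ gives $\pi hl_n\le\gamma/2$. By \eqref{sym} and translation of $\xi$,
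\[
I(\pi hj)=(-1)^jI(0),\qquad j=0,\dots,l_n .
\]
Taking the $l_n$th finite difference of $I$, we obtain
\begin{equation}\label{diff}
2^{l_n}|I(0)|=\Big|\sum_{j=0}^{l_n}(-1)^j\binom{l_n}jI(\pi hj)\Big|\le(\pi h)^{l_n}\sup_{0\le t\le\gamma/2}|I^{(l_n)}(t)| .
\end{equation}

The function $\Phi(\xi,\cdot)$ is a polynomial bounded by $2(3/2)^{k_n}$ on the disc $|t|\le\gamma$. For $k\le l_n$ and $0\le t\le\gamma/2$, Cauchy's estimate and \eqref{prior} give
\[
|\partial_t^k\Phi|\le2(3/2)^{k_n}\Big(\frac{2l_n}\gamma\Big)^k,\qquad\int|\partial_t^k\Pi(\xi+t\mathbf 1)|\,d\xi\le\Big\{\frac{5^dk_n(l_n+2)}\gamma\Big\}^k .
\]
By Leibniz's rule and the definition of $h$, the right side of \eqref{diff} is at most $2(3/2)^{k_n}$. Since $w_{-1}(A)\ge2^{-k_n}$, $l_n=5k_n$ and $3/32<\exp(-2)$,
\[
\Big|\frac{w_1(A)}{w_{-1}(A)}-1\Big|\le2\Big(\frac3{32}\Big)^{k_n}\le\frac2{n^2}.
\]

\emph{Step 6: conclusion.} A subset of $\mathcal Q$ has at most $n$ components. If all of them have fewer than $k_n$ cells, Step 5 shows that its weights for $\sigma=1$ and $\sigma=-1$ have ratio $1+O(1/n)$. Together with \eqref{expand} and \eqref{large}, this gives $\mathcal Z_1/\mathcal Z_{-1}=1+O(1/n)$ uniformly on $\mathcal G$. By Step 3, the total variation distance between $\bar P_1$ and $\bar P_{-1}$ is at most
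\[
\bar P_1(\mathcal G^c)+O(1/n)=o(1).
\]
Case II thus gives the lower bound $\theta\asymp(\rho/\log^3n)^\alpha$, and Case I gives $\theta\asymp h_*^\alpha$. \hfill$\square$

\end{document}
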